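# Pulling the Pareto front evenly with bounded memory: the role of the number of objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Kullback-Leibler (KL) regret of a multi-objective bandit policy measures how far it is from pulling the Pareto optimal arms evenly and no other arm. We determine how this regret depends on the memory of the policy. Consider $K$ arms, $D$ objectives, $N$ pulls, $S$ bits of memory, and suboptimality gaps of at least $\Delta$, where $\Delta\le 1/K$. For every even $D$, once $N$ is large enough for learning to be possible, the minimax KL regret is $\frac{K}{N\Delta^2}(1+K/S)^{1-2/D}$ up to logarithmic factors. For $D=3$, polylogarithmic memory attains the rate of unlimited memory up to a subpolynomial factor. For every $D\ge4$, that rate requires memory almost linear in $K$. The lower bound allows any arm to be pulled at any time. It extends to the identification of the Pareto front and to the Pareto projection regret of fair policies.**

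## I. Introduction

In a multi-objective multi-armed bandit, a pull returns a reward vector, and many arms can be optimal at once [1]. Drugan, Nowé and Manderick [2] describe the ideal policy as one that spreads its budget evenly over these arms, and they introduce the KL regret to measure the distance from that ideal. Their improved Pareto UCB algorithm keeps a list of active arms and deletes from it. They also point to an obstacle: the Pareto front can be large, and it has to be both explored and stored. We ask whether it does have to be stored, and at what price it can be forgotten.

The cost of exploring the front has since been studied in depth, both with fixed confidence [3], [4] and with a fixed budget [5]. Guan and Xu [6] show that Pareto regret alone can be as small as single objective regret, because finding one optimal arm suffices. Xu [7] proves that the KL regret has order $\log N/N$ on a fixed environment with a stable front. These algorithms keep statistics for all $K$ arms.

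With one objective this is unnecessary, since a constant number of words gives nearly optimal regret [8]. Polynomial memory lower bounds are known when the number of passes over the arms [9] or the number of batches [10] is also restricted. We impose neither restriction.

We show that a memory of $S$ bits multiplies the optimal KL regret $K/(N\Delta^2)$ by the factors below. The table omits logarithms and takes $S$ between polylogarithmic and $K$.

| Objectives | Lower bound | Upper bound |
|---|---|---|
| $D=2$ | $1$ | $1$ |
| $D=3$ | $1$ | $\Delta^{-o(1)}$ |
| even $D\ge4$ | $(K/S)^{1-2/D}$ | $(K/S)^{1-2/D}$ |
| odd $D\ge5$ | $(K/S)^{1-2/(D-1)}$ | $(K/S)^{1-2/D}$ |

Thus the front need not be stored for up to three objectives, whereas from four objectives on, forgetting it has a polynomial cost. To our knowledge, no trade-off of this kind was known for $K$ arms and a fixed number of objectives.

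Section II gives the setting. Section III presents the algorithm and proves the upper bounds. Section IV proves the lower bounds, and Section V lists what remains open.

## II. The memory-bounded multi-objective bandits setting

There are $K\ge2$ arms, $D\ge2$ objectives and a budget of $N\ge K$ pulls. Arm $i$ returns independent rewards in $[0,1]^D$ from a fixed law with mean $\mu_i$. The objectives may be correlated. Inequalities between vectors hold coordinatewise, a scalar added to a vector is added to every coordinate, and distances are in the supremum norm. The constants $c,C$, and those in $O(\cdot)$, depend only on $D$.

Arm $h$ *dominates* arm $i$ if $\mu_h\ge\mu_i$ and $\mu_h\ne\mu_i$. The *Pareto front* $I^*$ is the set of undominated arms, and $p=|I^*|$. The *gap* of arm $i$ is
$$\varepsilon_i=\max_h\min_j\,(\mu_h^j-\mu_i^j),$$
which is the side of its virtual hypercube in [2].

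For $0<\Delta\le1/4$, let $\mathcal E(\Delta)$ be the class of environments in which every arm outside $I^*$ has gap at least $\Delta$. Pareto optimal arms may be arbitrarily close to each other, or equal. We write $\Lambda=\lceil\log_2(N/\Delta)\rceil$.

### A. The Kullback-Leibler regret

Let $T_i$ be the number of pulls of arm $i$, and let $B=\sum_{i\notin I^*}T_i$. The *KL regret* is
$$r=\frac1p\sum_{h\in I^*}\ln\frac{N}{p\,T_h}.$$
This is the form used in [7]. The ideal policy of [2] also pulls each suboptimal arm once. Up to the sign convention, that changes $r$ by $O(K\ln N/N)$ when every arm is pulled.

Jensen's and Pinsker's inequalities give
$$r\ge \frac BN,\qquad \sum_{h\in I^*}\Big(\frac Np-T_h\Big)_+\le N\sqrt{r/2}. \tag{1}$$
The *Pareto projection cumulative regret* is $\sqrt D\sum_i\varepsilon_i\,\mathbb E[T_i]$.

### B. Policies with bounded memory

A *policy with $S$ bits* carries a state in $\{0,1\}^S$ between rounds. It chooses an arm from its state, and computes its next state from the current state and the reward. It knows $K,D,N$ and $\Delta$, but not $p$.

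In the lower bounds, both choices may also depend on the round number and on an unlimited read-only random seed. Our algorithms are deterministic, and their counters are included in $S$.

*Example 1:* Let $D=4$. Place one staircase of positions in objectives $1,2$ and another in objectives $3,4$. Each position has a group of arms, and one member of the group may be slightly better than the others. Further arms sit at pairs of positions, and such an arm is Pareto optimal exactly when neither of its two groups has a better member. Checking a group is expensive. A policy that cannot remember the outcome must check it again for other pairs. □

## III. Pareto Sweep

The algorithm traverses the reward space rather than the list of arms, and remembers only its place in the traversal. It rests on two observations.

1. An arm at distance $\delta$ from the region under examination can be dismissed after about $\delta^{-2}$ pulls.
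2. The traversal can be arranged so that an arm matters only when it is close to the current box in *two* objectives. The function $\delta^{-2}$ has only a logarithmic sum over a two-dimensional grid.

The use of faces of codimension two and the removal of slabs come from algorithms for Klee's measure problem [11], [12].

**Estimates.** Put $n=\lceil5/\Delta\rceil$ and $x_i=n\mu_i$. An estimate $\hat x_i$ is $n$ times the average of $u$ fresh consecutive rewards of arm $i$, each rounded to a multiple of $1/N$. Let $\rho(u)=3n\sqrt{\Lambda/u}$.

Apply Hoeffding's inequality with a union bound over arms, objectives, starting rounds and lengths. With probability at least $1-2DN^{-5}$, all estimates satisfy
$$\|\hat x_i-x_i\|\le\rho(u). \tag{2}$$
We argue on this event unless stated otherwise.

**Boxes.** A point $g$ of the grid $\{0,\dots,n\}^D$ is *covered* by arm $h$ if $g\le x_h-3$. It is *deletable* if $g\le x_h-2$ for some $h$. Since $n\Delta\ge5$, we have two facts.

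- (F1) A grid point within distance $1$ of a Pareto optimal arm is not deletable.
- (F2) A grid point within distance $2$ of a suboptimal arm is covered.

For a nonempty box $\mathcal C=[a,b]$ of grid points, objective $j$ is *free* if $a^j<b^j$. The box is *thin* if it has at most one free objective. It is *reduced* if every arm $h$ with $x_h-3\ge a$ satisfies $x_h^j-3<b^j$ for at least two objectives $j$. Such objectives are free, so a reduced thin box contains no covered point. The whole grid is reduced.

If $\mathcal C$ is reduced and not thin, let $R(\mathcal C)$ be the set of $x\in\mathbb R^D$ such that $x^j$ is within $D+3$ of $[a^j,b^j]$ for at least two free objectives $j$. This region contains every arm that covers a point of $\mathcal C$, and every arm within distance $D+3$ of $\mathcal C$.

**Scans.** A *scan of $\mathcal C$* considers the arms one at a time. Arm $i$ is pulled until either $\operatorname{dist}(\hat x_i,R(\mathcal C))>\rho(u)$, in which case it is dismissed, or else $\rho(u)\le1/4$, in which case it is *located*. Every arm in $R(\mathcal C)$ is located. The number of pulls of arm $i$ is
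$$O\!\left(\frac{n^2\Lambda}{(1+\operatorname{dist}(x_i,R(\mathcal C)))^2}\right). \tag{3}$$
For a located arm, put $y_i=\hat x_i-5/2$, so that $x_i-3\le y_i\le x_i-2$.

Two operations can be performed during a scan without retaining earlier estimates.

- To *trim* a sub-box $[a',b']$: whenever $y_i\ge b'$ in all objectives other than some $j$, replace $a'^j$ by $\max\{a'^j,\lfloor y_i^j\rfloor+1\}$.
- To *report in* a subset of $\mathcal C$: for each located arm $i$, report all pairs $(i,g)$ with $g$ in that subset and $\|\hat x_i-g\|\le5/4$.

Let $s=\lfloor cS/\Lambda\rfloor$ for a small constant $c$, and let $m=\lceil(D+3)(K/s)^{1/D}\rceil$. A *sweep* is the call Visit(whole grid, 1).

**Algorithm 1** Visit$(\mathcal C,d)$, for a stage $d\in\{1,\dots,D\}$

1. Scan $\mathcal C$. Count the pairs $(i,g)$ with $i$ located, $g\in\mathcal C$ and $\|\hat x_i-g\|\le 5/4+(D-d)/2$. If $d=D$, store the first $s$ of them.
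2. If the count is at most $sm^{D-d}$:
   - if $d<D$, call Visit$(\mathcal C,d+1)$;
   - if $d=D$, scan again, delete each stored pair with $g\le y_h$ for some located $h$, and report the remaining pairs.
3. Otherwise, halve $\mathcal C$ along objective $d$ if it is free, and along the first free objective if it is not. Scan $\mathcal C$ to trim both halves. For each nonempty result $\mathcal C'$:
   - if $\mathcal C'$ is thin, scan $\mathcal C$ and report in $\mathcal C'$;
   - otherwise, call Visit$(\mathcal C',d)$.

**Even pulls.** An arm may be reported at several grid points, and the policy cannot remember how often. We therefore divide its quota by a partition of unity. Let $\varphi(z)=(1-|z|)^2(1+2|z|)$ for $|z|\le1$, and $\varphi(z)=0$ otherwise. Put $\varphi_g(x)=\prod_j\varphi(x^j-g^j)$. Then $\sum_g\varphi_g=1$ on $[0,n]^D$, and $\sqrt{\varphi_g}$ is $2D$-Lipschitz.

Let $\beta=6Dn\sqrt\Lambda$. To *serve* $(i,g)$ with quota $L$, pull arm $i$, updating a fresh estimate, until the number $u$ of these pulls satisfies
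$$u\ge\max\{\beta\sqrt L,\;L\varphi_g(\hat x_i)\}.$$

In Algorithm 2, $\Gamma\ge\beta^2$ is the bound (4) below on the pulls per arm in a sweep, and $C_1$ is a large constant. The policy stops whenever its budget is exhausted.

**Algorithm 2** Pareto Sweep

1. Pull every arm once. Run a sweep, and let $\tilde p$ be its number of reports.
2. While the remaining budget $N'$ is at least $C_1K\Gamma$, run a sweep and serve each report immediately, with quota $L=\lfloor N'/(2\max\{1,\tilde p\})\rfloor$ fixed for that sweep.
3. Spend the remaining pulls on arm 1.

**Theoretical analysis.**

*Theorem 1:* Let $D\ge2$ and $S\ge C\Lambda^2$. Pareto Sweep uses at most $S$ bits, and in every environment of $\mathcal E(\Delta)$,
$$\mathbb E[r]\le C\Lambda^{D+4}\,\frac{K}{N\Delta^2}\Big(1+\frac KS\Big)^{1-2/D}.$$

*Proof:* A chain of calls contains at most $H=D\lceil\log_2(n+1)\rceil=O(\Lambda)$ halvings. The stack therefore takes $O(\Lambda^2)$ bits. Only one list of pairs is needed at a time, and it takes $O(s\Lambda)$ bits. These bounds do not depend on (2). The rest of the proof has four parts.

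*Part (a): The reports are correct.* We claim that a sweep has the following properties.

- It reports each pair at most once.
- It reports every $(i,g)$ with $i\in I^*$ and $\|x_i-g\|\le1$.
- Every reported pair has $i\in I^*$ and $\|x_i-g\|\le3/2$.

Trimming removes only points below some $y_i$, and these are deletable. A nonempty trimmed box $[a',b']$ is reduced. Indeed, an arm with $x_h-3\ge a'$ covers a point of $\mathcal C$, so it was located. If $x_h-3\ge b'$ held in all objectives other than some $j$, trimming would have forced $a'^j>y_h^j\ge x_h^j-3$, a contradiction.

Each grid point is thus trimmed away, or belongs to exactly one thin box or one final box of Step 2. Thin boxes contain no covered points. The second scan in Step 2 removes all stored pairs whose point is covered, and removes only pairs whose point is deletable. The claim follows from (F1), (F2) and the accuracy $1/4$ of located arms. In particular, $p\le\tilde p\le4^Dp$.

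*Part (b): Few scans cross any flat.* A *flat* fixes two objectives $j\ne l$ at values $v,v'\in\{0,\dots,n\}$. A box *crosses* the flat if $j$ and $l$ are free, $v\in[a^j,b^j]$ and $v'\in[a^l,b^l]$. We seek a bound $\tau$ on the number of scans in a sweep whose box crosses a given flat.

For $0\le d\le D$, define
$$w_d(\mathcal C)=\#\{(i,g):g\in\mathcal C,\ \|x_i-g\|\le1+(D-d)/2\}.$$
These functions are additive over disjoint boxes. The count in stage $d$ lies between $w_d(\mathcal C)$ and $w_{d-1}(\mathcal C)$. For the whole grid, $w_0\le(D+3)^DK\le sm^D$.

Divide the recursion tree into maximal subtrees of constant stage. The root of a stage-$d$ subtree has $w_{d-1}\le sm^{D-d+1}$, and each call that halves its box has $w_{d-1}>sm^{D-d}$. Boxes at equal depth are disjoint, so fewer than $m$ of them are halved. The subtree therefore has at most $1+2mH$ calls.

If a call crosses the flat, so do its ancestors. In stage $j$, a crossing box can only be halved along objective $j$. Hence the crossing calls of a stage-$j$ subtree form a path, and at most one of them starts the next stage. The same holds in stage $l$.

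There are consequently at most $D(H+1)(1+2mH)^{D-2}$ crossing calls. Each makes at most four scans, so we may take
$$\tau=C\Lambda^D(1+K/S)^{1-2/D}.$$

*Part (c): A sweep pulls each arm few times.* Fix an arm $i$. Every scanned box $\mathcal C$ crosses a flat with
$$\|(x_i^j,x_i^l)-(v,v')\|\le\operatorname{dist}(x_i,R(\mathcal C))+D+4.$$
Charge the cost (3) to that flat. Each flat is charged at most $\tau$ times, and
$$\sum_{0\le v,v'\le n}\big(1+\|(x_i^j,x_i^l)-(v,v')\|\big)^{-2}=O(\log n).$$
The scans of one sweep therefore pull arm $i$ at most
$$\Gamma=Cn^2\Lambda^2\tau \tag{4}$$
times.

*Part (d): The pulls are even.* Consider one service, and put $\alpha=L\varphi_g(x_i)$ and $\eta=\beta\sqrt L\ge1$. By (2), after $u$ pulls,
$$\Big|\sqrt{L\varphi_g(\hat x_i)}-\sqrt\alpha\Big|\le\eta/\sqrt u.$$
At termination $u\ge\eta$, so $\alpha\le(\sqrt u+\eta/\sqrt u)^2\le u+3\eta$. Conversely, if the service continues at some $u\ge\max\{\alpha,\eta\}$, then $u<(\sqrt\alpha+\eta/\sqrt u)^2\le\alpha+3\eta$. Its length thus differs from $\alpha$ by at most $4\eta$.

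By Part (a) and $\sum_g\varphi_g=1$, the services of one sweep give every Pareto optimal arm
$$L\pm4^{D+1}\beta\sqrt L \tag{5}$$
pulls. In Step 2 we have $L\ge C_1\beta^2/4^{D+1}$, so the error in (5) is at most $L/2$ for large $C_1$.

An iteration then uses at most $3N'/4+K\Gamma\le N'$ pulls, and at least $N'/(8\cdot4^D)$. Hence every iteration finishes, the remaining budget decreases geometrically, and there are $O(\Lambda)$ iterations. The number $Y$ of pulls made outside services is at most $Y_0=CK\Gamma\Lambda$.

Suppose that $Y_0\le N/2$. Let $t_h\le T_h$ be the number of service pulls of $h\in I^*$, and let $\bar t=(N-Y)/p$ be their average. Summing (5) gives $t_h\ge\bar t/3$ and $|t_h-\bar t|=O(\beta\sqrt{N/p})$. Using $\ln z\le z-1$ and $\sum_h(\bar t-t_h)=0$, we obtain
$$r\le\ln\frac N{N-Y}+\frac1p\sum_{h\in I^*}\frac{(\bar t-t_h)^2}{\bar t\,t_h}=O\Big(\frac{Y_0+p\beta^2}{N}\Big).$$

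If $Y_0>N/2$, or if (2) fails, we use $r\le\ln N$, which holds because every arm is pulled. Altogether,
$$\mathbb E[r]=O\Big(\frac{K\Gamma\Lambda^2}{N}\Big)=O\Big(\frac{K\tau\Lambda^4}{N\Delta^2}\Big). \tag{6}$$
Substituting the value of $\tau$ proves the theorem. ■

**Discussion.** For $D=2$ the dependence on $S$ disappears. With $O(\Lambda^2)$ bits, the policy pulls evenly a front whose description may need $K$ bits. For every $D$, a single sweep also identifies the front: within $K\Gamma$ pulls it writes out exactly the Pareto optimal arms, each at most $4^D$ times.

### A. Three objectives

Theorem 1 loses a factor $(K/S)^{1/3}$ when $D=3$. A different subdivision removes this loss. It uses the peeling of an antichain that underlies the projection inequality of [13].

Let $q$ be the power of two with $\Lambda\le q<2\Lambda$, and put
$$\gamma=\frac{3\log_2(6+6\log_2q)}{\log_2q}.$$
Note that $\gamma\to0$ as $\Lambda\to\infty$.

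*Theorem 2:* For $D=3$, there is a policy with $O(\Lambda^5)$ bits such that, in every environment of $\mathcal E(\Delta)$,
$$\mathbb E[r]\le C\Lambda^5\Delta^{-\gamma}\,\frac K{N\Delta^2}.$$

*Proof:* We replace Algorithm 1 and keep Algorithm 2.

*Part (a): Classifying cells.* Let $\mathcal C$ be reduced and not thin. Cut each side with $\ell$ grid values into $\min\{q,\ell\}$ nonempty intervals of at most $\lceil\ell/q\rceil$ values. Index the resulting cells by integer vectors $z$.

In one scan, compute the set $U$ of cells whose lower corner is at most some $y_i$, and the set $V$ of cells whose upper corner is at most some $y_i$. Both sets are downward closed, and $V\subseteq U$. Indices outside the array belong to neither.

Points in cells of $V$ are deletable, and we discard them. Cells outside $U$ contain no covered point, and a second scan reports in them. It remains to handle $U\setminus V$.

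*Part (b): Peeling.* Number the free objectives $1,\dots,f$, where $f\in\{2,3\}$. Let $e_{\le j}$ be the sum of the first $j$ unit vectors, with $e_{\le0}=0$. If $z+e_{\le f}\in U$, then $z\in V$, because the upper corner of $z$ is at most the lower corner of $z+e_{\le f}$. The sets
$$A_j=\{z\notin V:\ z+e_{\le j-1}\in U,\ z+e_{\le j}\notin U\},\qquad 1\le j\le f,$$
therefore partition $U\setminus V$.

A line in direction $j$ contains at most one cell of $A_j$. Indeed, if $z'\in A_j$ lies above $z$ on that line, then $z+e_{\le j}\le z'+e_{\le j-1}\in U$, so $z\notin A_j$.

*Part (c): Forming boxes.* Fix one slice of $A_j$ perpendicular to direction $j$. It is the intersection of an upward closed set and a downward closed set, so its rows and columns are intervals. Decompose each row into maximal dyadic intervals.

For a dyadic interval $P$, the rows containing $P$ form an interval, and those containing its parent form a subinterval. The rows in which $P$ is maximal thus form at most two intervals. Their products with $P$, over all $P$, partition the slice into rectangles. Each row and each column meets at most $2(1+\log_2q)$ of these rectangles.

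Doing this in all slices partitions $U\setminus V$ into at most $q^3$ boxes. A line in direction $j$ meets at most one box from $A_j$, and any other axis-parallel line stays within one slice of $A_j$. Every axis-parallel line therefore meets at most $6+6\log_2q$ boxes.

A third scan trims all these boxes, and a fourth reports in the thin ones. We recurse on the other nonempty boxes. The reports are correct by the argument of Part (a) of Theorem 1.

*Part (d): Counting.* Each recursive step shortens some side from $\ell\ge2$ values to at most $\lceil\ell/q\rceil$. The depth is therefore at most $H'=3\lceil\log_q(n+1)\rceil$, and the memory is $O(H'q^3\Lambda)=O(\Lambda^5)$.

In three dimensions a flat is an axis-parallel line, so we may take
$$\tau=O\big((6+6\log_2q)^{H'}\big)=O(\Lambda\Delta^{-\gamma}).$$
Parts (c) and (d) of the proof of Theorem 1 use only this bound and the correctness of the reports. Equation (6) gives the result. ■

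## IV. Lower bounds

We now make Example 1 precise. Cutting a run into segments and taking a union bound over their starting states is the method of Borodin and Cook [14], also used in [15], [16]. Products of planar staircases are the standard example of a complicated union of orthants; see [17]. Our argument must in addition account for noise, and it can charge only for pulls of suboptimal arms.

*Theorem 3:* Let $k=\lfloor D/2\rfloor$, $\Delta\le\min\{1/4,1/K\}$ and $S\ge\log_2N$. For every policy with $S$ bits, some environment in $\mathcal E(\Delta)$ with Bernoulli objectives satisfies
$$\mathbb E[r]\ge c\min\left\{1,\ \frac K{N\Delta^2}\left(1+\frac{(K/S)^{1-1/k}}{\ln K}\right)\right\}.$$

**The environments.** Suppose for now that $k\ge2$ and $K\ge C_0S\ln K$, for a large constant $C_0$. Set
$$\sigma=80k(k+6)S,\qquad \ell=\lceil2\sigma(K/\sigma)^{1/k}\rceil,\qquad F=4\sigma\lceil\ln K\rceil,$$
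$$G=\lfloor K/(2k\ell)\rfloor-1,\qquad M=K-k\ell(G+1).$$
Then $G\ge4$, $G=\Theta((K/S)^{1-1/k})$, $\ell\le K/20$ and $K/2\le M\le K$.

Take $k$ classes of $\ell$ *vertices*. An *edge* consists of one vertex from each class. Fix $M$ edges, with repetitions allowed, such that
$$\text{every set of at most }2\sigma\text{ vertices contains at most }F/2\text{ edges}. \tag{7}$$
To see that this is possible, choose the edges independently and uniformly. A given set of $2\sigma$ vertices contains a given edge with probability at most $(2\sigma/\ell)^k\le\sigma/K$. It contains at least $F/2$ edges with probability at most $(2e\sigma/F)^{F/2}<K^{-2\sigma}$, and there are at most $K^{2\sigma}$ such sets.

Give each class its own pair of objectives. Vertex number $a$ of a class has *position* $(\frac12+4a\Delta,\frac12-4a\Delta)$ in that pair. Each vertex has one *cap* arm and $G$ *probe* arms, with the following means.

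| Arm | Own pair of objectives | Other objectives |
|---|---|---|
| low probe | position $-\,2\Delta$ | $7/8$ |
| cap | position $-\,\Delta$ | $1$ |
| high probe | position $+\,\Delta$ | $7/8$ |

Each edge has one *edge arm*, whose mean consists of the positions of its $k$ vertices. This makes $K$ arms in total. The $2k$ reward coordinates are independent Bernoulli variables. If $D$ is odd, the last coordinate copies the first.

Independently, each vertex is *active* with probability $1/2$. At an active vertex, one uniformly chosen probe is high. All other probes are low. Probabilities below include this random choice.

Low probes are dominated by their cap, and an edge arm with an active vertex is dominated by that vertex's high probe. In both cases the gap is at least $\Delta$. All other arms are Pareto optimal, for the following reasons.

- Distinct positions in a class remain incomparable after the offsets, since $4\Delta>3\Delta$.
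- Offset positions lie in $[1/4,3/4]^2$. A probe or cap is therefore not dominated by an edge arm, or by a probe or cap of another class.
- The cap and the high probe of a vertex are incomparable.
- An edge arm exceeds the cap and the low probes of each of its vertices in that vertex's pair of objectives.

Thus every such environment belongs to $\mathcal E(\Delta)$, and each edge arm is Pareto optimal with probability $2^{-k}$.

*Lemma 1:* Let $L\ge1$ be an integer. Define
$$W=\sum_{\text{edge arms }e}\min\{T_e,L\},\qquad Q=\min\Big\{\frac{FL}{20},\frac{\sigma G}{3840\Delta^2}\Big\}.$$
For every policy with $S\ge\log_2N$ bits, with probability at least $1-2^{-k-3}$,
$$B\ge\Big(\frac W{FL}-1\Big)Q.$$

*Proof:* Draw in advance a reward for every arm and round. Fix a starting round and a memory state, independently of the environment, and run the policy from there. Let $X_e$ count the subsequent pulls of edge arm $e$. The *segment* is completed when $\sum_e\min\{X_e,L\}$ reaches $FL$. Call it *cheap* if it is completed within the horizon with fewer than $Q$ suboptimal pulls. We bound the probability of this event.

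For a probe $i$, let $\lambda_i$ be the likelihood ratio of high against low for its rewards in the segment. A vertex is *cleared* if, at completion, the average of $\lambda_i$ over its probes is less than $1/4$.

*Case (a): More than $\sigma$ vertices are cleared.* Condition on the environment. For each low probe, put $f_i=(\lambda_i+\lambda_i^{-1})/2\ge1$. A pull multiplies $\lambda_i$ by a variable of mean $1$. It multiplies $\lambda_i^{-1}$ by a variable of mean at most $(1+48\Delta^2)^2\le e^{96\Delta^2}$, because the two laws differ by $3\Delta$ in two Bernoulli means lying in $[1/4,3/4]$. Hence
$$\exp\big(-96\Delta^2\cdot\#\{\text{pulls of low probes}\}\big)\prod_{i\text{ low}}f_i$$
is a nonnegative supermartingale starting at $1$.

At a cleared vertex, more than $G/2$ probes have $\lambda_i<1/2$. At least $G/4$ of them are low, and these have $f_i\ge5/4$. In a cheap segment of this case, the supermartingale therefore reaches
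$$e^{-\sigma G/40}(5/4)^{\sigma G/4}\ge e^{\sigma G/40}\ge e^{\sigma/10}.$$
By Ville's maximal inequality, this has probability at most $e^{-\sigma/10}$.

*Case (b): At most $\sigma$ vertices are cleared.* Condition instead on the seed and on the observations up to completion. These determine the counts $X_e$ and the cleared vertices. The likelihood factorises over vertices, so the vertices remain independent. The posterior odds that a vertex is active equal the average of its $\lambda_i$. An uncleared vertex is thus active with probability at least $1/5$.

Give edge $e$ the weight $\min\{X_e,L\}/L\le1$. The weights sum to $F$. Call a vertex *heavy* if its edges have total weight above $kF/\sigma$. There are at most $\sigma$ heavy vertices. By (7), edges of total weight at least $F/2$ have a vertex that is neither heavy nor cleared. Assign each of these edges to one such vertex.

The weight assigned to active vertices is a sum of independent variables in $[0,kF/\sigma]$, with mean at least $F/10$. By the multiplicative Chernoff bound, it is at most $F/20$ with probability at most $e^{-\sigma/(80k)}$. Otherwise, dominated edge arms received more than $FL/20\ge Q$ pulls, and the segment is not cheap.

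*Combining the cases.* There are at most $N2^S\le4^S$ choices of starting round and state. The probability that any of them gives a cheap segment is at most
$$2\cdot4^Se^{-(k+6)S}\le2^{-k-3}.$$
Outside this event, cut the actual run into consecutive segments. Since $\min\{\cdot,L\}$ is subadditive, at least $W/(FL)-1$ of them are completed. Each completed segment contains at least $Q$ suboptimal pulls. ■

*Proof of Theorem 3:* We prove the bound separately for the two terms in the parenthesis. In each case it suffices to bound the regret averaged over a random environment.

*Case (a): The memory term.* If $k=1$ or $K<C_0S\ln K$, this term is bounded by a constant, and Case (b) suffices. Otherwise, use the environments above with $L=\lfloor N/K\rfloor$, so that $ML\ge N/4$. We first show that
$$\mathbb E[W]\ge2^{-k-1}ML\quad\Longrightarrow\quad\mathbb E[B]\ge c\min\Big\{N,\frac{KG}{\Delta^2\ln K}\Big\}. \tag{8}$$
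Since $W\le ML$, the hypothesis gives $W\ge2^{-k-2}ML$ with probability at least $2^{-k-2}$. By Lemma 1, with probability at least $2^{-k-3}$,
$$B\ge(2^{-k-2}M/F-1)Q\ge cKQ/F,$$
where the last step uses that $C_0$ is large. Substituting $Q$ and $F$ proves (8).

Because $L\le N/p$, (1) gives
$$\mathbb E[W]\ge2^{-k}ML-N\sqrt{\mathbb E[r]/2}.$$
So either $\mathbb E[r]>2^{-2k-5}$, or (8) applies and $r\ge B/N$ gives the required bound.

*Case (b): The term without memory.* Let each arm return one Bernoulli variable, copied into all objectives. Arm 1 has mean $1/2$. Every other arm is independently high, with mean $1/2$, or low, with mean $1/2-\Delta$, with equal probabilities. Put $L_0=\lceil\min\{N/(2K),1/(32\Delta^2)\}\rceil$. We may assume $\mathbb E[r]\le1/512$.

By (1), at most $K\sqrt{2r}$ high arms have $T_i<L_0$. It follows that
$$\sum_{i\ge2}\mathbb P(T_i<L_0\mid i\text{ high})\le K/8.$$
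The event $\{T_i\ge L_0\}$ depends on arm $i$ only through its first $L_0-1$ rewards. The divergence of the low law from the high law is at most $4\Delta^2$ per reward. By Pinsker's inequality, the two laws of these rewards are at total variation distance at most $1/4$. Hence
$$\sum_{i\ge2}\mathbb P(T_i\ge L_0\mid i\text{ low})\ge\tfrac34(K-1)-\tfrac18K\ge\tfrac14K.$$
Thus $\mathbb E[r]\ge\mathbb E[B]/N\ge KL_0/(8N)\ge c\min\{1,K/(N\Delta^2)\}$. ■

### A. Projection regret and identification

The same obstruction affects the two other goals considered in [2].

Call a policy *fair* if $\mathbb E[\min\{T_h,N/K\}]\ge N/(2K)$ for every Pareto optimal arm in every environment. An *identification procedure* may, at each step, pull an arm or write an arm to a write-only output. It is correct if it writes exactly the arms of $I^*$, each at most $4^D$ times.

*Corollary 1:* Let $D\ge4$, $k=\lfloor D/2\rfloor$ and $\log_2N\le S\le cK/\ln K$.

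i) If $N\ge K^4$, every fair policy with $S$ bits has, in some environment, Pareto projection cumulative regret at least
$$c\sqrt{KN\,(K/S)^{1-1/k}/\ln K}.$$

ii) Let $\Delta\le1/K$ and $S\ge\Lambda$. Suppose an identification procedure with $S$ bits and at most $N$ pulls is correct with probability at least $2/3$ throughout $\mathcal E(\Delta)$. Then
$$N\ge\frac{cK(K/S)^{1-1/k}}{\Delta^2\ln K}.$$

*Proof:* For i), choose $\Delta=\sqrt{KG/(N\ln K)}\le1/K$ and $L=\lfloor N/K\rfloor$. Fairness gives $\mathbb E[\min\{T_h,L\}]\ge L/2$ for each Pareto optimal arm. Hence (8) applies and $\mathbb E[B]\ge cN$. Each suboptimal pull costs at least $\Delta$.

For ii), replace each of the first $4^DK$ writes by $L=\lceil K/\Delta^2\rceil$ pulls of the written arm. After the procedure ends, pull a cap until the horizon $N+4^DKL$. This defines a policy with $S'=CS$ bits, where $S'$ exceeds the binary logarithm of that horizon. Build the environments for $S'$.

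With probability at least $\frac23\,2^{-k-1}$, the output is correct and at least $2^{-k-1}M$ edge arms are Pareto optimal. This event intersects the event of Lemma 1. On the intersection, all added pulls are Pareto optimal, so $N\ge B\ge cKQ/F\ge cKG/(\Delta^2\ln K)$. ■

**Discussion.** For even $D$ we have $1-1/k=1-2/D$. Theorems 1 and 3 then match up to logarithmic factors whenever the minimum in Theorem 3 is attained by its second term. Likewise, Corollary 1 ii) matches the cost $K\Gamma$ of one sweep.

To see the threshold, let $N$ and $1/\Delta$ be polynomial in $K$, with $\Delta\le1/K$ and $N\ge K^2/\Delta^2$. For $D\le3$, a KL regret of $K^{1+o(1)}/(N\Delta^2)$ is attainable with polylogarithmic memory. For every $D\ge4$, it requires $K^{1-o(1)}$ bits.

## V. Conclusions

We have determined, up to logarithmic factors, the trade-off between memory and KL regret for every even number of objectives, and the corresponding trade-off for identifying the Pareto front. Memory is almost irrelevant for two or three objectives, and it has a polynomial effect from four objectives on.

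Three limitations remain. For odd $D\ge5$, we only place the exponent between $1-2/(D-1)$ and $1-2/D$. The lower bound assumes $\Delta\le1/K$, and larger gaps may allow a smaller cost. Finally, the algorithms are given $\Delta$, and their constants grow quickly with $D$.
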